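\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\co}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[SMP with BV drifts and general noise]{A Global Maximum Principle for Systems with Drifts of Bounded Variation and Fractional, Stable or Partially Degenerate Additive Noise}
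\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic maximum principle; bounded variation; fractional Brownian motion; local time; Ekeland's variational principle}

\begin{abstract}
We prove a global Pontryagin principle for equations in $\R^d$ with additive noise and a bounded drift in which the control multiplies functions of bounded variation. The noise must be locally nondeterministic of some order $H<1$, but only in the coordinates on which these functions depend. This covers fractional Brownian motion of every Hurst index and isotropic stable processes of index greater than one. The variation measures must satisfy a Morrey bound, which is automatic in $BV(\R)$, and the costs must satisfy growth and moment conditions. A further uncontrolled measurable drift is allowed if the noise is nondegenerate and either is Brownian or has $H<1/2$. The control set is any separable metric space, and the information may be partial. For controls that are regular in time, the adjoint process is given by the first variation. An example shows that this formula can fail for other optimal controls, and we replace it by an inclusion. For finitely many regimes with continuous coefficients, a compact control set, full information and no measurable part, we identify the adjoint of every optimal control as the unique solution of a nonlinear backward equation.
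\end{abstract}
\maketitle

\section{Introduction}

This paper is about controlled systems in $\R^d$ of the form
\begin{equation}\label{state}
X^\alpha_t=x+\int_0^t b(s,X^\alpha_s,\alpha_s)\dd s+W_t,
\end{equation}
where $W$ is an adapted noise and $b$ is bounded but discontinuous in the state. The control takes values in a set $\A$ and is chosen to minimise
\begin{equation}\label{cost}
J(\alpha)=\E\Big[\int_0^T f(s,X^\alpha_s,\alpha_s)\dd s+g(X^\alpha_T)\Big].
\end{equation}
We look for conditions that every optimal control must satisfy. We do not address the existence of optimal controls.

For smooth coefficients and Brownian noise, the answer is the stochastic maximum principle (SMP) of Kushner \cite{Ku} and Peng \cite{Pe}. Smooth systems with fractional noise are treated in \cite{HHS}. Mezerdi \cite{Me} reached Lipschitz drifts by combining mollification with Ekeland's variational principle; see also \cite{BDM}. Menoukeu-Pamen and Tangpi \cite{MT} applied this scheme to scalar equations whose drift has an uncontrolled measurable part.

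Our starting point is the theorem of Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen \cite[Theorem 3.2]{BLKM}. There the state is scalar, the noise is Brownian, $\A$ is an interval, and $b=b_1(t,x)+b_2(x)b_3(t,a)$ with $b_1$ measurable and $b_2$ of bounded variation. The conclusion is a variational inequality whose adjoint process is built from the first variation of the state. Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS} have since added finite-activity jumps, for a discontinuous part that is piecewise Lipschitz and uncontrolled. They leave the multidimensional case open. Markovian problems with nondegenerate Brownian noise and measurable drift can also be treated by the Bellman equation \cite{DW}. These treatments of discontinuous drifts rest on It\^o's formula or Girsanov's theorem. Neither applies to a fractional Brownian motion with $H>1/2$ perturbed by a general bounded drift.

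We extend the necessary principle of \cite{BLKM} as follows.
\begin{enumerate}
\item \emph{Noise and dimension.} Theorem \ref{main} holds in every dimension, for any noise that is locally nondeterministic of order $H<1$ in the coordinates where the drift is irregular. The other coordinates may carry no noise at all. The variation measures must satisfy a Morrey bound, which is automatic in the setting of \cite{BLKM}. The measurable part of the drift is retained, in every dimension, for nondegenerate noise that is Brownian or has $H<1/2$.
\item \emph{Global form.} We obtain minimisation of the Hamiltonian over an arbitrary separable metric space $\A$. The controlled coefficients may be random, the running cost may be discontinuous, and the controller may have partial information.
\item \emph{Irregular controls.} The local time integral in the adjoint of \cite{BLKM} is constructed there for continuous weights $b_3(t,\alpha_t)$. In that case we recover the same adjoint. Example \ref{counter} shows that the formula can be false for a discontinuous optimal control. Theorem \ref{main} gives an inclusion valid for all optimal controls. Theorem \ref{regimes} gives an exact, uniquely solvable adjoint equation when there are finitely many regimes with continuous coefficients, $\A$ is compact, the information is full and the measurable part is absent.
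\end{enumerate}
The noise is always additive and the drift bounded. In particular, the smooth term of linear growth allowed in \cite{KBMS} is not covered.

The outer scheme of the proof is that of \cite{Me,MT,BLKM}. Girsanov's theorem is replaced by a conditional density bound that is uniform over bounded adapted drifts. Its proof freezes the drift on a short interval, as in \cite{FP}; see \cite{AGRT,BLM} for related estimates with fractional noise. The bound also gives the well-posedness of \eqref{state} that we need. For the uncontrolled sign drift and $H>1/2$, pathwise uniqueness is due to S\"onmez and Mishura \cite{SM}. For the measurable part we use stochastic sewing \cite{Le1} and Zvonkin's transformation \cite{Zv}. Convexified adjoint equations go back to nonsmooth analysis \cite{Cl}; see \cite{Ha} for a stochastic version. The interface term in Theorem \ref{regimes} is a counterpart of the continuity of the Hamiltonian in deterministic regional control \cite{BBT}.

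Section \ref{s2} sets up the problem and Section \ref{s3} states the maximum principles. Sections \ref{s4} and \ref{s5} present the results on the state equation and on occupation measures. Section \ref{s6} treats a surplus model. The proofs are in Section \ref{s7} and the appendices.

\section{A motivating example and the general problem}\label{s2}

\subsection{Probabilistic setting and notation}
Fix $T>0$ and integers $1\le k\le d$. On $(\Omega,\F,\PP)$ we are given filtrations $\G_t\subset\F_t$ satisfying the usual conditions. We write $\E_t=\E[\,\cdot\,|\F_t]$, $U^*=\sup_{t\le T}|U_t|$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The space $\mathcal S^r$ consists of the c\`adl\`ag adapted $U$ with $U^*\in L^r$. Uniform convergence in probability is abbreviated ucp. Conditional expectations of processes are optional projections. Matrices carry the operator norm, and $\nabla$ acts on the space variable.

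For $x\in\R^d$, let $x'\in\R^k$ be its first $k$ coordinates. We identify $\R^k$ with $\R^k\times\{0\}$, and write $\phi(x)$ for $\phi(x')$ when $\phi$ is defined on $\R^k$. We fix a smooth radial probability density $\eta$ supported in the unit ball of $\R^k$, and set $\eta_n=n^k\eta(n\,\cdot)$.

\begin{assum}\label{noise}
The process $W$ is c\`adl\`ag and adapted, with $W_0=0$. There are $H\in(0,1)$ and an isotropic Gaussian or stable density $\rho$ on $\R^k$ such that, for all $s<t$, the conditional law of $W'_t$ given $\F_s$ is
\[
\Theta_{s,t}*\rho_{(t-s)^H},\qquad \rho_\ell:=\ell^{-k}\rho(\cdot/\ell),
\]
for some $\F_s$-measurable random probability measure $\Theta_{s,t}$.
\end{assum}

This holds if $W'$ is a fractional Brownian motion of index $H$ in its own filtration. Indeed, $W'_t-\E_sW'_t$ is then Gaussian and independent of $\F_s$, with variance at least $c(t-s)^{2H}$. It also holds for isotropic stable processes of index $1/H\in(1,2)$, and it survives the addition of an independent c\`adl\`ag process.

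We use only that $\rho$ is smooth and radially decreasing, has integrable derivatives, and satisfies
\begin{equation}\label{kernel}
|\nabla\rho|\le C\,\rho*\rho .
\end{equation}
For stable densities, \eqref{kernel} follows from $|\nabla\rho|\le C\rho\le C'\rho*\rho$; see \cite{BJ}.

\subsection{Motivating example}
The corridor model of \cite{BLKM} describes an insurance surplus that can be adjusted only outside an interval $[-R,R]$. Allowing long memory and claims leads to
\begin{equation}\label{corridor}
\mathrm dX_t=\big(v(X_t)-\alpha_t\sgn(X_t)\one_{\{|X_t|>R\}}\big)\dd t+\sigma\dd B^H_t-\mathrm dN_t .
\end{equation}
Here $v(x)=c_1\tanh(x/c_2)$, $\sigma>0$, and $B^H$ is a fractional Brownian motion. The process $N$ is an independent compound Poisson process with finite third moment. One minimises $\E[X_T^2]$ over controls with values in $[-1,1]$.

\subsection{General problem formulation}
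Fix $\gamma\in[1,1/H)$ and put $\kappa=1-\gamma H>0$. For a scalar or vector Radon measure $\nu$ on $\R^k$, let
\[
[\nu]=\sup_{z\in\R^k,\ 0<r\le1}r^{\gamma-k}\,|\nu|(B(z,r)).
\]
A function $\phi$ is identified with the measure $\phi\dd z$. Let $\A$ be a separable metric space and $w:\A\to[0,\infty)$ a continuous function.

\begin{assum}\label{coef}
The coefficients have the form
\[
b(t,x,a)=b^0(t,x)+\sum_{j=1}^m\beta_j(x')b^j(t,x,a),\qquad
f(t,x,a)=\sum_{j=1}^m\beta_j(x')f^j(t,x,a).
\]
\begin{enumerate}
\item Each $\beta_j$ is a bounded Borel function in $BV_{\rm loc}(\R^k)$ with $[D\beta_j]<\infty$.
\item For $j\ge1$, $b^j$ and $f^j$ are progressive in $(t,\omega)$, continuous in $(x,a)$ and $C^1$ in $x$. The function $g$ is $\F_T$-measurable and $C^1$ in $x$. For some $q_0\ge0$ and $q>1$, we have $(W^*)^{q_0}\in L^q$ and
\[
|b^j|+|\nabla b^j|\le C,\qquad |f^j|+|\nabla f^j|+|g|+|\nabla g|\le C(1+|x|^{q_0}+w(a)).
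\]
\item The function $b^0$ is deterministic, bounded and Borel. If $b^0\ne0$, then $k=d$, and either $H<1/2$, or $W=\sigma B$ for an $(\F_t)$-Brownian motion $B$ and a constant matrix $\sigma$ with $\sigma\sigma^\top$ invertible.
\end{enumerate}
\end{assum}

Smooth terms are included by taking one $\beta_j$ equal to $1$. Condition (1) holds with $\gamma=1$, hence for every $H<1$, for functions in $BV(\R)$ and for indicators of polyhedra and of bounded Lipschitz domains. We set $\mu=\sum_j|D\beta_j|$.

\begin{defi}
The set $\mathcal A$ of admissible controls consists of the $(\G_t)$-progressive $\A$-valued processes $\alpha$ with $\sup_tw(\alpha_t)\in L^q$.
\end{defi}

By Theorem \ref{wp}, equation \eqref{state} is uniquely solvable for every such control.

\section{Stochastic maximum principle with irregular drift}\label{s3}

Define
\[
\HH(t,x,y,a)=f(t,x,a)+y\cdot b(t,x,a),\qquad h^j(t,x,y,a)=f^j(t,x,a)+y\cdot b^j(t,x,a).
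\]
Let $\alpha\in\mathcal A$ and $X=X^\alpha$. Section \ref{s5} attaches two kinds of continuous adapted processes to $X$. The first is the finite variation process
\[
L^\nu_t=\lim_n\int_0^t\nu*\eta_n(X_s)\dd s .
\]
The second is an invertible matrix process $\Gamma$, which gives a meaning to $\dot\Gamma=\nabla b^0(t,X_t)\Gamma$, $\Gamma_0=\Id$. If $b^0=0$, then $\Gamma=\Id$.

A control matters only up to Lebesgue null sets of times, whereas $\mathrm dL^\mu$ may be singular. We therefore need to say which values the coefficients take under $\mathrm dL^\mu$. For a bounded Borel function $c$ on $[0,T]$, let
\[
\mathcal C_t(c)=\bigcap_{\varepsilon>0}\co\big(\text{essential range of $c$ on }(t-\varepsilon,t+\varepsilon)\cap[0,T]\big).
\]

\begin{defi}
Fix $\omega$ and put $c_t=(b^j,f^j)_{1\le j\le m}(t,X_t,\alpha_t)$. A \emph{trace} is a bounded Borel function $\bar c=(\bar b^j,\bar f^j)_j$ with $\bar c_t\in\mathcal C_t(c)$ for $\mathrm dL^\mu$-a.e.\ $t$. Let $\mathcal P^\alpha(\omega)$ be the set of $p\in C([0,T];\R^d)$ that solve, for some trace,
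\begin{equation}\label{adj}
\begin{split}
\Gamma_t^\top p_t=\Gamma_T^\top\nabla g(X_T)&+\sum_j\int_t^T\Gamma_s^\top\beta_j(X_s)\nabla h^j(s,X_s,p_s,\alpha_s)\dd s\\
&+\sum_j\int_t^T(\bar f^j_s+p_s\cdot\bar b^j_s)\,\Gamma_s^\top\dd L^{D\beta_j}_s .
\end{split}
\end{equation}
We call $\alpha$ \emph{regular} if, almost surely, $t\mapsto(b^j,f^j)(t,X_t,\alpha_t)$ has at most countably many discontinuities for each $j$ with $D\beta_j\neq0$.
\end{defi}

\begin{thm}[Global necessary SMP]\label{main}
Let Assumptions \ref{noise} and \ref{coef} hold, and let $\hat\alpha\in\mathcal A$ be optimal, with state $\hat X$. There is a measurable process $p$ with continuous paths such that $p^*\in L^r$ for all $r<q$, $p\in\co\mathcal P^{\hat\alpha}$ almost surely, and, for every $a\in\A$,
\begin{equation}\label{partial}
\E\big[\HH(t,\hat X_t,p_t,a)-\HH(t,\hat X_t,p_t,\hat\alpha_t)\,\big|\,\G_t\big]\ge0\qquad \mathrm dt\otimes\PP\text{-a.e.}
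\end{equation}
If $(\G_t)=(\F_t)$, then $Y_t=\E_tp_t$ satisfies
\begin{equation}\label{min}
\HH(t,\hat X_t,Y_t,\hat\alpha_t)=\min_{a\in\A}\HH(t,\hat X_t,Y_t,a)\qquad \mathrm dt\otimes\PP\text{-a.e.}
\end{equation}
If $\hat\alpha$ is regular, the first variation $\Phi=\nabla_x\hat X$ exists and $\mathcal P^{\hat\alpha}$ consists of the single path
\begin{equation}\label{explicit}
p_t=\Phi_{t,T}^\top\nabla g(\hat X_T)+\sum_j\int_t^T\Phi_{t,s}^\top\big(\beta_j\nabla f^j\dd s+f^j\dd L^{D\beta_j}_s\big).
\end{equation}
Here $\Phi_{t,s}=\Phi_s\Phi_t^{-1}$, and the coefficients are evaluated at $(s,\hat X_s,\hat\alpha_s)$.
\end{thm}

\begin{proof}[Idea of the proof]
We mollify, and apply Ekeland's principle to mixtures of $\hat\alpha$ with constant controls. The mixing weights are measured in the supremum norm. The perturbed coefficients then stay uniformly close to those of $\hat\alpha$, so their limits under the occupation measures are traces. See Subsection \ref{pmain}.
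\end{proof}

\begin{remark}
The setting of \cite{BLKM} is $d=k=\gamma=1$, $W=\sigma B$, $(\beta_1,\beta_2)=(1,b_2)$, $w(a)=a^2$ and $q_0=q=2$. Let $L(t,z)$ be the local time of $\hat X$, normalised as an occupation density for $\mathrm dt$. Then $L^\nu_t=\int L(t,z)\nu(\mathrm dz)$, and $\log\Gamma$ is minus the local time--space integral of $b_1$ in the sense of \cite{Ei}. If $b_3(t,\hat\alpha_t)$ is continuous, as required in \cite[Proposition 5.2]{BLKM}, then $\hat\alpha$ is regular and Theorem \ref{wp} gives
\begin{equation}\label{old}
\Phi_{t,s}=\exp\Big(-\int_t^s\!\!\int_\R b_1(u,z)L(\mathrm du,\mathrm dz)+\int_\R\int_t^sb_3(u,\hat\alpha_u)\dd_uL(u,z)\dd b_2(z)\Big).
\end{equation}
So $Y$ is the adjoint of \cite{BLKM}, and differentiating \eqref{min} in $a$ gives the variational inequality stated there.

When the factors of the nonconstant $\beta_j$ are continuous and uncontrolled, every control is regular. This is the structure of the drifts in \cite{MT,KBMS}.
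\end{remark}

Formula \eqref{old} cannot be extended to all optimal controls by reading it as a Lebesgue--Stieltjes integral.

\begin{exam}\label{counter}
Take $\mathrm dX=\alpha_t\one_{\{X>0\}}\dd t+\mathrm dB$, $\A=[-2,2]$ and $f=a^2/2$. Let $g(x)=-x$ for $x\le0$ and $g(x)=-\log(1+x)$ for $x>0$. These data satisfy the assumptions of \cite[Theorem 3.2]{BLKM}. Since $g''=(g')^2\one_{\{x>0\}}$ a.e., It\^o's formula gives
\[
J(\alpha)=g(x)+\tfrac12\E\int_0^T\big(\alpha_t+g'(X_t)\one_{\{X_t>0\}}\big)^2\dd t .
\]
Let $X$ be the strong solution with drift $(1+x)^{-1}\one_{\{x>0\}}$. For each $\theta\in\A$, the control
\[
\hat\alpha_t=(1+X_t)^{-1}\one_{\{X_t>0\}}+\theta\one_{\{X_t=0\}}
\]
is optimal. On $\{X_t>0\}$ it is interior to $\A$, so the variational inequality forces $Y_t=g'(X_t)$ there.

Put $L_t=L(t,0)$. Formula \eqref{old} reads $\Phi_{t,s}=e^{\theta(L_s-L_t)}$. The It\^o--Tanaka formula gives $\mathrm dg'(X)=\frac12\mathrm dL+g''(X)\dd B$. As $g'(0)=-1$,
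\[
\E_t[\Phi_{t,T}g'(X_T)]=g'(X_t)+\big(\tfrac12-\theta\big)\E_t\int_t^Te^{\theta(L_s-L_t)}\dd L_s .
\]
By Girsanov's theorem, the last expectation is positive for $t<T$. The variational inequality therefore fails unless $\theta=1/2$. In particular it fails for both one-sided values $\theta=0$ and $\theta=1$. The correct value lies strictly between them, which explains the convex hull in $\mathcal C_t$.
\end{exam}

For finitely many regimes the trace can be eliminated. Suppose that $\beta_j=\one_{E_j}$, where $E_1,\dots,E_m$ is a Borel partition of $\R^k$. Let $\mu_{ij}$ be the $(k-1)$-dimensional Hausdorff measure on the common reduced boundary of $E_i$ and $E_j$. Let $\mathbf n_{ij}$ be the unit normal pointing into $E_j$, and put $\nu_{ij}=\mathbf n_{ij}\mu_{ij}$. Finally, set $h^j_*(t,x,y)=\inf_ah^j(t,x,y,a)$.

\begin{thm}[Exact adjoint equation]\label{regimes}
Let Assumptions \ref{noise} and \ref{coef} hold with $\beta_j=\one_{E_j}$ as above and $b^0=0$. Suppose that $\A$ is compact, that $(\G_t)=(\F_t)$, and that $b^j,f^j$ are continuous in $(t,x,a)$ for every $\omega$. Let $\hat\alpha$ be any optimal control and let $1<r<q$. Then
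\begin{equation}\label{bsde}
\begin{split}
Y_t=\E_t\Big[\nabla g(\hat X_T)&+\sum_j\int_t^T\one_{E_j}(\hat X_s)\nabla h^j(s,\hat X_s,Y_s,\hat\alpha_s)\dd s\\
&+\sum_{i<j}\int_t^T(h^j_*-h^i_*)(s,\hat X_s,Y_s)\dd L^{\nu_{ij}}_s\Big]
\end{split}
\end{equation}
has a unique solution in $\mathcal S^r$, and this solution satisfies \eqref{min}.
\end{thm}

\begin{proof}[Idea of the proof]
We now measure the mixing weights in $L^1$. The perturbed control then almost minimises the Hamiltonian inside the mollified interface. Integrating the envelope identity across the interface produces $h^j_*-h^i_*$. See Subsection \ref{pregimes}.
\end{proof}

In Example \ref{counter}, the interface term is $-\frac12Y^2\dd L$, and the solution of \eqref{bsde} is indeed $g'(X)$.

\section{SDEs with random irregular drift: existence, uniqueness and regularity}\label{s4}

The next result requires no Malliavin regularity of the control.

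\begin{thm}\label{wp}
Let Assumptions \ref{noise} and \ref{coef} hold and let $\alpha\in\mathcal A$. For every $x$, equation \eqref{state} has a unique adapted solution $X^x$, and $\|(X^x-X^y)^*\|_r\le C_r|x-y|$ for all $r<\infty$.

Suppose that $\alpha$ is regular for the initial point $x$. Define $\Phi=\Gamma\Psi$ by $\Psi_0=\Id$ and
\begin{equation}\label{Phi}
\mathrm d\Psi_t=\Gamma_t^{-1}(\mathrm dA_t)\Gamma_t\Psi_t,\qquad
\mathrm dA_t=\sum_{j\ge1}\big(\beta_j\nabla b^j\dd t+b^j(\mathrm dL^{D\beta_j}_t)^\top\big),
\end{equation}
with coefficients evaluated at $(t,X^x_t,\alpha_t)$. Then $\|(X^y-X^x-\Phi(y-x))^*\|_r=o(|y-x|)$ as $y\to x$.
\end{thm}

The proof is in Subsection \ref{pwp}.

\begin{remark}
Some upper bound on $H$ is needed. The noise $W_t=\int_0^tB_s\dd s$ has the property in Assumption \ref{noise} with $H=3/2$, yet $\mathrm dX=-\sgn(X)\dd t+\mathrm dW$, $X_0=0$, has no solution. Until $|B|$ reaches $1$, a solution would have to stay at $0$, and $B$ would then be constant.
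\end{remark}

\section{Integration with respect to occupation measures}\label{s5}

Assumptions \ref{noise} and \ref{coef} are in force from now on. Replace $b^0$ and $\beta_j$ by their spatial mollifications $b^0_n=b^0*\eta_n$ and $\beta_{j,n}=\beta_j*\eta_n$. This defines $b_n$, $f_n$, $\HH_n$ and $J_n$.

Let $K$ bound $|b|$ and all $|b_n|$. Let $\X$ be the set of processes $Z=W+\varphi$, where $\varphi$ is adapted, has $3K$-Lipschitz paths, and $\varphi_0$ is deterministic. Constants below do not depend on $Z\in\X$ or on $n$.

\begin{prop}\label{occ}
For $Z\in\X$ and $t>0$, $Z'_t$ has a density bounded by $Ct^{-kH}$. For each $\nu$ with $[\nu]<\infty$, there is a continuous adapted process $L^\nu(Z)$ of finite variation with the following properties.
\begin{enumerate}
\item It is linear in $\nu$, nondecreasing if $\nu\ge0$, and equal to $\int_0^\cdot\phi(Z_s)\dd s$ if $\nu$ is a bounded function $\phi$.
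\item $\E_s[L^{|\nu|}_t-L^{|\nu|}_s]\le C[\nu](t-s)^\kappa$ for $s\le t$.
\item If $\sup_n[\nu_n]<\infty$, $\nu_n\to\nu$ vaguely and $Z^n\to Z$ ucp in $\X$, then $L^{\nu_n}(Z^n)\to L^\nu(Z)$ ucp.
\end{enumerate}
\end{prop}

Let $\Gamma^n(Z)$ solve $\dot\Gamma^n=\nabla b^0_n(t,Z_t)\Gamma^n$ with $\Gamma^n_0=\Id$, and put $\Gamma^n_{s,u}=\Gamma^n_u(\Gamma^n_s)^{-1}$.

\begin{prop}\label{gam}
There is $\theta>0$ such that, for all $r\in[1,\infty)$ and $s\le t$,
\begin{equation}\label{G1}
\E_s\sup_{s\le u\le t}\big|(\Gamma^n_{s,u})^{\pm1}-\Id\big|^r\le C_r(t-s)^{r\theta}.
\end{equation}
For each $Z\in\X$ there is a continuous adapted invertible process $\Gamma(Z)$ such that $\Gamma^n(Z^n)^{\pm1}\to\Gamma(Z)^{\pm1}$ ucp whenever $Z^n\to Z$ ucp in $\X$.
\end{prop}

The last result of this section handles integrands that have no regularity in time.

\begin{lemm}\label{weights}
Let $Z^n\to Z$ ucp in $\X$, and let $|\nu|\le\bar\nu$ with $[\bar\nu]<\infty$. Write $L^{\nu,n}=L^{\nu*\eta_n}(Z^n)$ and $L^\nu=L^\nu(Z)$. Along a subsequence, the following holds for almost every $\omega$. We have $Z^n\to Z$ and $L^{\bar\nu,n}\to L^{\bar\nu}$ uniformly. Moreover, for every uniformly bounded sequence of vector-valued Borel functions $c_n$ on $[0,T]$:
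\begin{enumerate}
\item every subsequence has a further subsequence along which $\int_0^\cdot c_n\dd L^{\bar\nu,n}\to\int_0^\cdot\bar c\dd L^{\bar\nu}$ uniformly, for some bounded Borel $\bar c$;
\item along any such subsequence, $\int_0^\cdot c_n\otimes\mathrm dL^{\nu,n}\to\int_0^\cdot\bar c\otimes\mathrm dL^\nu$ uniformly;
\item if $c_n\to c$ uniformly, then $\bar c_t\in\mathcal C_t(c)$ for $\mathrm dL^{\bar\nu}$-a.e.\ $t$.
\end{enumerate}
\end{lemm}

Proposition \ref{occ} and Lemma \ref{weights} are proved in Subsection \ref{pocc}, and Proposition \ref{gam} in Appendix \ref{pgam}.

\section{Application to the corridor model}\label{s6}

\begin{prop}
Let $H\in(0,1)$, and let $\hat\alpha$ be optimal for \eqref{corridor} under full information. The equation
\[
Y_t=\E_t\Big[2\hat X_T+\int_t^Tv'(\hat X_s)Y_s\dd s+\int_t^T|Y_s|\dd\big(L^{\delta_{-R}}_s-L^{\delta_R}_s\big)\Big]
\]
has a unique solution in $\mathcal S^r$ for $1<r<3/2$. Almost everywhere on $\{|\hat X_t|>R,\ Y_t\ne0\}$, we have $\hat\alpha_t=\sgn(\hat X_tY_t)$.
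\end{prop}

\begin{proof}
Apply Theorem \ref{regimes} with $q_0=2$, $q=3/2$, $E_1=(-\infty,-R)$, $E_2=[-R,R]$ and $E_3=(R,\infty)$. Then $\nu_{12}=\delta_{-R}$, $\nu_{23}=\delta_R$ and $\nu_{13}=0$. Also $h^2_*=yv(x)$ and $h^1_*=h^3_*=yv(x)-|y|$. The form of $\hat\alpha$ follows from \eqref{min}.
\end{proof}

\section{Proofs of the main results}\label{s7}

\subsection{Proofs of the results in Section \ref{s5}}\label{pocc}

\begin{proof}[Proof of Proposition \ref{occ}]
\textbf{Step 1: the density bound.} Let $0\le\phi\in C^1_b(\R^k)$ and $s<t$. Set
\[
M=\sup_{Z\in\X}\|\E_s\phi(Z_t)\|_\infty\le\|\phi\|_\infty .
\]
Take $Z=W+\varphi\in\X$, $u\in[s,t)$ and $\ell=(t-u)^H$. Assumption \ref{noise} and \eqref{kernel} give
\[
|\E_u\nabla\phi(W_t+\varphi_u)|\le\int(\phi*|\nabla\rho_\ell|)(z+\varphi'_u)\,\Theta_{u,t}(\mathrm dz)\le C\ell^{-1}\E_u(\phi*\rho_\ell)(W_t+\varphi_u).
\]
The class $\X$ is stable under stopping $\varphi$ and under adding constants. Hence
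\begin{equation}\label{grad}
\E_s\big|\E_u\nabla\phi(W_t+\varphi_u)\big|\le CM(t-u)^{-H}.
\end{equation}
For $v\in[s,t]$, with an adapted version of $\dot\varphi$, we have
\begin{equation}\label{freeze}
\phi(Z_t)=\phi(W_t+\varphi_v)+\int_v^t\nabla\phi(W_t+\varphi_u)\cdot\dot\varphi_u\dd u .
\end{equation}
Conditioning the integrand on $\F_u$ and using \eqref{grad}, we get
\begin{equation}\label{freeze2}
|\E_s\phi(Z_t)-\E_s\phi(W_t+\varphi_v)|\le CM(t-v)^{1-H}.
\end{equation}
The choice $v=s$ yields $M\le\|\phi*\rho_{(t-s)^H}\|_\infty+CM(t-s)^{1-H}$. Since $H<1$, there is $\tau_0\in(0,1]$, independent of $\phi$, such that
\[
M\le2\|\phi*\rho_{(t-s)^H}\|_\infty\qquad\text{if }t-s\le\tau_0 .
\]
For longer intervals, condition first on $\F_{t-\tau_0}$. The density bound follows from $\|\phi*\rho_\ell\|_\infty\le C\ell^{-k}\|\phi\|_{L^1}$.

For $\ell\le1$, a covering argument gives $\int_{B(z,R\ell)}\phi\le C[\phi](1+R)^k\ell^{k-\gamma}$. As $\rho$ is bounded, integrable and radially decreasing, it follows that $\|\phi*\rho_\ell\|_\infty\le C[\phi]\ell^{-\gamma}$. Therefore
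\begin{equation}\label{morrey}
\E_s\phi(Z_t)\le M\le C[\phi](t-s)^{-\gamma H}.
\end{equation}

\textbf{Step 2: translations.} Let $\xi\in\R^k$ with $0<|\xi|\le1$, and put $\psi=\phi(\cdot+\xi)-\phi$. Suppose that $t-s\ge|\xi|$, and take $v=t-|\xi|$. Apply \eqref{freeze2} to $Z$ and $Z+\xi$, and \eqref{grad} with $u=v$ to $Z+\tau\xi$, $0\le\tau\le1$. This gives $|\E_s\psi(Z_t)|\le CM|\xi|^{1-H}$. For $t-s<|\xi|$ use \eqref{morrey}. Since $\kappa\le1-H$, integration in time gives
\[
\Big|\E_s\int_s^t\psi(Z_u)\dd u\Big|\le C[\phi]|\xi|^\kappa\qquad\text{for all }s\le t.
\]
Consequently,
\[
\E\Big|\int_0^t\psi(Z_s)\dd s\Big|^2=2\E\int_0^t\psi(Z_s)\,\E_s\Big[\int_s^t\psi(Z_u)\dd u\Big]\dd s\le C[\phi]^2|\xi|^\kappa .
\]
Averaging over $\xi$, we obtain
\begin{equation}\label{moll}
\Big\|\int_0^t(\phi-\phi*\eta_l)(Z_s)\dd s\Big\|_2\le C[\phi]\,l^{-\kappa/2}.
\end{equation}
Mollification does not increase $[\,\cdot\,]$, and $Z'_t$ has a density. So \eqref{morrey} extends to bounded Borel $\phi\ge0$, and \eqref{moll} to all bounded Borel $\phi$.

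\textbf{Step 3: construction of $L^\nu$.} Compare $\nu*\eta_n$ and $\nu*\eta_l$ with $\nu*\eta_n*\eta_l$. By \eqref{moll}, $\int_0^t\nu*\eta_n(Z_s)\dd s$ is Cauchy in $L^2$ for each $t$. By \eqref{morrey} and Theorem \ref{JN}, these processes are tight in $C[0,T]$. They therefore converge ucp, and we call the limit $L^\nu(Z)$. Properties (1) and (2) follow, as does the bound
\[
\|L^\nu_t(Z)-L^{\nu*\eta_l}_t(Z)\|_2\le C[\nu]\,l^{-\kappa/2}.
\]
Finite variation follows from $|\nu*\eta_n|\le|\nu|*\eta_n$.

In (3), for fixed $l$ the functions $\nu_n*\eta_l$ are uniformly bounded and uniformly Lipschitz, and they converge pointwise to $\nu*\eta_l$. Together with the last bound, this gives convergence in probability for each $t$. Tightness, from (2) and Theorem \ref{JN}, makes it uniform.
\end{proof}

\begin{proof}[Proof of Lemma \ref{weights}]
Write $\nu=e\bar\nu$ with $|e|\le1$. Choose Lipschitz functions $e_l$ with $|e_l|\le1$ and $e_l\to e$ in $L^1_{\rm loc}(\bar\nu)$, and put $\bar\nu_l=|e-e_l|\bar\nu$. By Proposition \ref{occ}(3), we may assume that $L^{\bar\nu_l}_T\to0$ a.s. Choose a subsequence in $n$ along which $Z^n$, $L^{\nu,n}$, $L^{\bar\nu,n}$ and all $L^{\bar\nu_l,n}$ converge uniformly a.s. Fix such an $\omega$.

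The primitives in (1) are equicontinuous, and the variation of any limit is dominated by a multiple of $\mathrm dL^{\bar\nu}$. This proves (1).

For (2), note that
\[
|\nu*\eta_n-e_l\,(\bar\nu*\eta_n)|\le\bar\nu_l*\eta_n+n^{-1}\mathrm{Lip}(e_l)\,\bar\nu*\eta_n .
\]
So the total variation of $\mathrm dL^{\nu,n}-e_l(Z^n)\dd L^{\bar\nu,n}$ has upper limit at most $L^{\bar\nu_l}_T$. By lower semicontinuity, the same bound holds for $\mathrm dL^\nu-e_l(Z)\dd L^{\bar\nu}$. Now $e_l(Z^n)$ converges uniformly to $e_l(Z)$, which is a uniform limit of step functions. Hence
\[
\int_0^\cdot c_n\otimes e_l(Z^n)\dd L^{\bar\nu,n}\to\int_0^\cdot\bar c\otimes e_l(Z)\dd L^{\bar\nu}\quad\text{uniformly.}
\]
Letting $l\to\infty$ proves (2).

For (3), let $U$ be the intersection of $[0,T]$ with an open interval with rational endpoints. Every affine inequality satisfied by $c$ a.e.\ on $U$ passes to $\bar c$, $\mathrm dL^{\bar\nu}$-a.e.\ on $U$. Countably many intervals and inequalities determine all the sets $\mathcal C_t(c)$.
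\end{proof}

\subsection{Proof of Theorem \ref{wp}}\label{pwp}
A \emph{mixed control} $\pi_t$ is a finite convex combination, with progressive weights, of Dirac masses at progressive controls. Evaluating a function at $\pi_t$ means integrating it against $\pi_t(\mathrm da)$. Let $X^{n,\pi,y}$ solve the equation with Lipschitz drift $b_n(t,\cdot,\pi_t)$ and initial point $y$.

\begin{lemm}\label{moments}
Let $Z\in\X$, let $\pi$ be a mixed control, and let $\dot\Phi=\nabla b_n(t,Z_t,\pi_t)\Phi$, $\Phi_0=\Id$. Then $\|(\Phi^{\pm1})^*\|_r\le C_r$ for all $r<\infty$, uniformly in $n$, $Z$ and $\pi$.
\end{lemm}

\begin{proof}
The matrix $D_t=\nabla(b_n-b^0_n)(t,Z_t,\pi_t)$ satisfies $|D_t|\le C(1+\mu*\eta_n(Z_t))$. Put $G=\sup_{s\le u\le t}\max_\pm|(\Gamma^n_{s,u})^{\pm1}|$. Variation of constants and Gronwall's lemma give
\[
\log|(\Phi_t\Phi_s^{-1})^{\pm1}|\le\log G+G^2\int_s^t|D_u|\dd u .
\]
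By submultiplicativity, the right side also bounds the absolute increments of $\log|\Phi|$ and $\log|\Phi^{-1}|$ between $s$ and $t$. By \eqref{G1}, Proposition \ref{occ}(2), Theorem \ref{JN} and the Cauchy--Schwarz inequality, its $\E_s$-expectation is at most $C(t-s)^{\theta\wedge\kappa}$. Theorem \ref{JN}, applied to $\log|\Phi^{\pm1}|$, gives the claim.
\end{proof}

\begin{lemm}\label{stab}
Let $Z_t=x+\int_0^tv_s\dd s+W_t$, with $v$ progressive and $|v|\le K$. For every mixed control $\pi$ and $r\ge1$,
\[
\|(Z-X^{n,\pi,y})^*\|_r\le C_r|x-y|+C_r\Big\|\int_0^T|v_t-b_n(t,Z_t,\pi_t)|\dd t\Big\|_{2r}.
\]
\end{lemm}

\begin{proof}
Put $e_t=v_t-b_n(t,Z_t,\pi_t)$. For $\tau\in[0,1]$, let $Z^\tau$ solve the equation with drift $b_n(t,\cdot,\pi_t)+\tau e_t$ and initial point $y+\tau(x-y)$. Then $Z^\tau\in\X$, $Z^0=X^{n,\pi,y}$ and $Z^1=Z$. If $\Phi^\tau$ is the matrix of Lemma \ref{moments} along $Z^\tau$, then
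\[
\partial_\tau Z^\tau_t=\Phi^\tau_t\Big(x-y+\int_0^t(\Phi^\tau_s)^{-1}e_s\dd s\Big).
\]
Integrate in $\tau$ and use H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
The functions $\chi_n=|b^0-b^0_n|+\sum_j|\beta_j-\beta_{j,n}|$ are uniformly bounded, and for each $t$ they tend to $0$ in $L^1_{\rm loc}(\R^k)$. The density bound and $|Z_t|\le|Z_0|+3KT+W^*$ give, for every $R$,
\begin{equation}\label{chi}
\sup_{Z\in\X,\ |Z_0|\le R}\E\int_0^T\chi_n(t,Z_t)\dd t\to0 .
\end{equation}
Comparing with a fixed mollification, we deduce that if $Z^n\to Z$ ucp in $\X$, then
\begin{equation}\label{meas}
\beta_{j,n}(Z^n)\to\beta_j(Z),\quad b^0_n(\cdot,Z^n)\to b^0(\cdot,Z)\quad\text{in }\mathrm dt\otimes\PP\text{-measure.}
\end{equation}

By Lemma \ref{stab} with $Z=X^{l,\alpha,x}$, and by \eqref{chi}, the sequence $X^{n,\alpha,x}$ is Cauchy ucp. Its limit lies in $\X$ and solves \eqref{state} by \eqref{meas}. For any adapted solution $X^\alpha$, Lemma \ref{stab} gives
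\begin{equation}\label{unif}
\|(X^\alpha-X^{n,\alpha,x})^*\|_r\to0,\qquad\text{uniformly in }\alpha .
\end{equation}
This proves uniqueness. The Lipschitz bound follows from Lemma \ref{stab} by letting $n\to\infty$.

Now let $\alpha$ be regular and let $x_n\to x$. Then $X^{n,\alpha,x_n}\to X^x$ ucp. Write the Jacobian of $X^{n,\alpha,\cdot}$ at $x_n$ as $\Phi^{n,x_n}=\Gamma^n\Psi^n$. Here $\Psi^n$ solves the mollified version of \eqref{Phi}, with a driver $A^n$ satisfying $|\mathrm dA^n|\le C(\mathrm dt+\mathrm dL^{\mu,n})$.

Since $\mathrm dL^\mu$ has no atoms, every trace agrees $\mathrm dL^\mu$-a.e.\ with the actual coefficients, in each component with $D\beta_j\neq0$. By Lemma \ref{weights}, \eqref{meas} and Proposition \ref{gam}, every subsequence therefore has a further subsequence along which $A^n\to A$ and $(\Gamma^n)^{\pm1}\to\Gamma^{\pm1}$ uniformly a.s. The $\Psi^n$ are then bounded and equicontinuous by Gronwall's lemma. Each limit solves \eqref{Phi}, whose solution is unique. Hence $\Phi^{n,x_n}\to\Phi$ ucp, and in $\mathcal S^r$ by Lemma \ref{moments}.

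As $(x_n)$ was arbitrary, $\Phi^{n,y}\to\Phi$ in $\mathcal S^r$ as $(n,y)\to(\infty,x)$. To conclude, let $n\to\infty$ in
\[
X^{n,\alpha,y}-X^{n,\alpha,x}=\int_0^1\Phi^{n,x+\tau(y-x)}(y-x)\dd\tau .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pmain}
Let $(a_i)$ be a dense sequence in $\A$. Let $\Lambda_N$ be the set of $(\G_t)$-progressive processes $\lambda=(\lambda^1,\dots,\lambda^N)$ with $\lambda^i\ge0$ and $|\lambda|:=\sum_i|\lambda^i|\le1$. Each of them defines a mixed control
\[
\pi^\lambda_t=(1-|\lambda_t|)\delta_{\hat\alpha_t}+\sum_i\lambda^i_t\delta_{a_i}.
\]
For $\iota\in\{1,\infty\}$, the set $\Lambda_N$ is complete in $L^\iota=L^\iota(\mathrm dt\otimes\PP)$.

\begin{lemm}\label{ekeland}
Let $\iota=\infty$, or let $\iota=1$ with $w$ bounded. There are $N_n\to\infty$, $\delta_n>0$ and $\lambda^n\in\Lambda_{N_n}$ with
\[
\delta_n\max_{i\le N_n}(1+w(a_i))\to0,\qquad \|\lambda^n\|_{L^\iota}\le\delta_n,
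\]
for which the following holds. Put $\pi^n=\pi^{\lambda^n}$ and $X^n=X^{n,\pi^n,x}$, and solve pathwise
\begin{equation}\label{pn}
-\dot p^n_t=\nabla\HH_n(t,X^n_t,p^n_t,\pi^n_t),\qquad p^n_T=\nabla g(X^n_T).
\end{equation}
Then $X^n\to\hat X$ ucp, and $(p^n)^*$ is bounded in $L^r$ for every $r<q$. For all $i\le N_n$ and all $(\G_t)$-progressive sets $S$,
\begin{equation}\label{approx}
\E\int_0^T\one_S\big[\HH_n(t,X^n_t,p^n_t,\pi^n_t)-\HH_n(t,X^n_t,p^n_t,a_i)\big]\dd t\le2\delta_n\|\one_S\|_{L^\iota}.
\end{equation}
\end{lemm}

\begin{proof}
Let $\mathcal A_N$ be the set of admissible controls with $\alpha_t\in\{\hat\alpha_t,a_1,\dots,a_N\}$. All states stay in the ball of radius $|x|+KT+W^*$. On this ball and for these controls, $f^j$, $g$ and their gradients are dominated by a single random variable in $L^q$. By \eqref{chi}, \eqref{unif} and H\"older's inequality,
\[
\varepsilon_{N,n}:=\sup_{\mathcal A_N}|J_n-J|\to0\qquad(n\to\infty).
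\]

We pass to mixed controls by the usual chattering argument. Given $\lambda\in\Lambda_N$, put $\alpha^M_t=a_i$ when the fractional part of $Mt$ lies in $[\sum_{l<i}\lambda^l_t,\sum_{l\le i}\lambda^l_t)$, and $\alpha^M_t=\hat\alpha_t$ otherwise. Then $\alpha^M\in\mathcal A_N$. For each $\omega$, the indicator of the $i$-th case converges weakly$^*$ to $\lambda^i$ in $L^\infty(0,T)$ as $M\to\infty$. Since $b_n$ is Lipschitz, Gronwall's lemma and dominated convergence give $J_n(\alpha^M)\to J_n(\pi^\lambda)$. Optimality of $\hat\alpha$ thus implies
\[
J_n(\hat\alpha)\le\inf_{\lambda\in\Lambda_N}J_n(\pi^\lambda)+2\varepsilon_{N,n}.
\]

Put $\delta_n=(2\varepsilon_{N_n,n}+1/n)^{1/2}$, where $N_n\to\infty$ so slowly that the stated condition on $\delta_n$ holds. The map $\lambda\mapsto J_n(\pi^\lambda)$ is bounded and continuous on $\Lambda_{N_n}$, and $\lambda=0$ minimises it up to $\delta_n^2$. Ekeland's principle \cite{Ek} gives $\lambda^n$ with $\|\lambda^n\|_{L^\iota}\le\delta_n$ and
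\[
J_n(\pi^n)\le J_n(\pi^\lambda)+\delta_n\|\lambda-\lambda^n\|_{L^\iota}\qquad\text{for all }\lambda\in\Lambda_{N_n}.
\]
Test this with $\pi^n+\tau\one_S(\delta_{a_i}-\pi^n)$. By the adjoint computation for ordinary differential equations and dominated convergence, the right derivative of $J_n$ at $\tau=0$ is minus the left side of \eqref{approx}. This proves \eqref{approx}.

Lemma \ref{stab} with $Z=\hat X$ gives $X^n\to\hat X$, because the integrand there is at most $C(\chi_n(t,\hat X_t)+|\lambda^n_t|)$. In both cases $w(\pi^n_t)\le w(\hat\alpha_t)+C$. So a single $\Xi\in L^q$ dominates $f^j$, $\nabla f^j$ and $\nabla g$ along all the pairs $(X^n,\pi^n)$. With $\Phi^n$ as in Lemma \ref{moments}, variation of constants gives
\[
(p^n)^*\le C(\Phi^n)^*((\Phi^n)^{-1})^*\,\Xi\,(1+L^{\mu,n}_T).
\]
All factors other than $\Xi$ have bounded moments of every order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
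Apply Lemma \ref{ekeland} with $\iota=\infty$, choosing versions with $|\lambda^n|\le\delta_n$ everywhere.

\textbf{Step 1: pathwise limits.} Pass to a subsequence along which Lemma \ref{weights} holds for $\nu=(D\beta_j)_j$ and $\bar\nu=\mu$. We may also assume that, almost surely, $\Gamma^n(X^n)^{\pm1}\to\Gamma^{\pm1}$ uniformly and $\beta_{j,n}(X^n)\to\beta_j(\hat X)$ in $L^1(0,T)$. Fix such an $\omega$. By the choice of $\delta_n$,
\[
c_n:=(b^j,f^j)_j(\cdot,X^n,\pi^n)\to c:=(b^j,f^j)_j(\cdot,\hat X,\hat\alpha)\quad\text{uniformly.}
\]
The corresponding gradients converge pointwise and boundedly. Equation \eqref{pn} reads
\begin{align*}
(\Gamma^n_t)^\top p^n_t=(\Gamma^n_T)^\top\nabla g(X^n_T)&+\sum_j\int_t^T(\Gamma^n_s)^\top\beta_{j,n}(X^n_s)\nabla h^j(s,X^n_s,p^n_s,\pi^n_s)\dd s\\
&+\sum_j\int_t^Th^j(s,X^n_s,p^n_s,\pi^n_s)(\Gamma^n_s)^\top\dd L^{D\beta_j,n}_s .
\end{align*}
By Gronwall's lemma, $(p^n)$ is bounded and equicontinuous. By Lemma \ref{weights}, each of its uniform cluster points solves \eqref{adj} for some trace. Hence the uniform distance from $p^n(\omega)$ to $\mathcal P^{\hat\alpha}(\omega)$ tends to $0$. The same Gronwall bound shows that $\mathcal P^{\hat\alpha}(\omega)$ is bounded and equicontinuous, so $\co\mathcal P^{\hat\alpha}(\omega)$ is compact.

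\textbf{Step 2: the adjoint process.} Fix $1<r<q$. Along a further subsequence, $p^n$ converges weakly in $L^r(\mathrm dt\otimes\PP)$ to some $p$. By Mazur's lemma, suitable convex combinations of the tails $(p^l)_{l\ge n}$ converge to $p$ in $L^r(0,T)$, almost surely. Their uniform distance to the compact set $\co\mathcal P^{\hat\alpha}$ tends to $0$, so they converge uniformly. Thus $p$ has a continuous version in $\co\mathcal P^{\hat\alpha}$. Fatou's lemma gives the moment bounds.

\textbf{Step 3: the minimum condition.} By \eqref{meas}, $b_n(t,X^n,\pi^n)$ and $b_n(t,X^n,a_i)$ converge boundedly in measure, hence strongly in $L^{r/(r-1)}$. The corresponding running costs converge in $L^1$. So \eqref{approx} passes to the limit:
\[
\E\int_0^T\one_S\big[\HH(t,\hat X_t,p_t,\hat\alpha_t)-\HH(t,\hat X_t,p_t,a_i)\big]\dd t\le0 .
\]
Dominated convergence extends this from the $a_i$ to every $a\in\A$. As $S$ is arbitrary, \eqref{partial} follows. Since $\HH$ is affine in $y$ and continuous in $a$, the countably many inequalities for the $a_i$ give \eqref{min}.

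\textbf{Step 4: regular controls.} If $\hat\alpha$ is regular, the traces in \eqref{adj} may be replaced by the actual coefficients. Equation \eqref{adj} becomes
\[
\mathrm d(\Gamma^\top p)=-\Gamma^\top\big((\mathrm dA)^\top p+\mathrm dF\big),\qquad \mathrm dF=\sum_j\big(\beta_j\nabla f^j\dd t+f^j\dd L^{D\beta_j}\big).
\]
With \eqref{Phi}, the product rule gives $\mathrm d(\Phi^\top p)=-\Phi^\top\mathrm dF$, which is \eqref{explicit}. Theorem \ref{wp} identifies $\Phi$ as the first variation.
\end{proof}

\subsection{Proof of Theorem \ref{regimes}}\label{pregimes}
We use the structure of partitions into sets of locally finite perimeter \cite[Theorems 3.59 and 4.17]{AFP}. First, $D\one_{E_j}=\sum_{i\ne j}\nu_{ij}$, $\nu_{ji}=-\nu_{ij}$ and $\mu_{ij}\le\mu$. Second, for $\mu_{ij}$-a.e.\ $z$, the sets $n(E_j-z)$ and $n(E_i-z)$ converge locally in measure to the half-spaces $\{\xi\cdot\mathbf n_{ij}(z)>0\}$ and $\{\xi\cdot\mathbf n_{ij}(z)<0\}$.

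\textbf{Step 1: solvability.} Let $\mathcal TY$ be the right side of \eqref{bsde}, and put $Q_t=t+L^\mu_t$. Let $Y,\tilde Y\in\mathcal S^r$, $\zeta\ge1$, and $U_t=\sup_{s\le t}e^{\zeta s}|Y_s-\tilde Y_s|$. The functions $\nabla h^j$ and $h^j_*$ are uniformly Lipschitz in $y$, so
\[
e^{\zeta t}|\mathcal TY-\mathcal T\tilde Y|_t\le C\E_t\int_t^Te^{-\zeta(s-t)}U_s\dd Q_s .
\]
Summing Proposition \ref{occ}(2) over intervals of length $1/\zeta$ gives $\E_u\int_u^Te^{-\zeta(s-u)}\dd Q_s\le C\zeta^{-\kappa}$. Write $U_s=U_t+\int_{(t,s]}\mathrm dU_u$, and use Fubini's theorem and optional projection. The right side above is then at most $C\zeta^{-\kappa}\E_tU_T$.

Also $\mathcal T0\in\mathcal S^r$. By Doob's inequality, $\mathcal T$ is a contraction on $\mathcal S^r$ for the norm $\|\sup_te^{\zeta t}|Y_t|\|_r$ when $\zeta$ is large. Let $Y$ be its fixed point.

\textbf{Step 2: approximate adjoints.} Apply Lemma \ref{ekeland} with $\iota=1$, and put $Y^n_t=\E_tp^n_t$. Since \eqref{pn} is linear with adapted coefficients,
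\begin{align*}
Y^n_t=\E_t\Big[\nabla g(X^n_T)&+\sum_j\int_t^T\beta_{j,n}(X^n_s)\nabla h^j(s,X^n_s,Y^n_s,\pi^n_s)\dd s\\
&+\sum_{i<j}\int_t^T(h^j-h^i)(s,X^n_s,Y^n_s,\pi^n_s)\dd L^{\nu_{ij},n}_s\Big].
\end{align*}
As $\iota=1$ and $S$ is arbitrary, \eqref{approx} gives
\begin{equation}\label{pointwise}
\HH_n(t,X^n_t,Y^n_t,\pi^n_t)\le\min_{l\le N_n}\HH_n(t,X^n_t,Y^n_t,a_l)+2\delta_n\qquad\text{a.e.}
\end{equation}

The variables $(Y^n)^*$ are bounded in $L^{r'}$ for every $r'<q$. Moreover, $Y^n$ is the sum of a martingale bounded in $L^r$ and a process whose total variation is bounded in $L^r$. L\'epingle's inequality \cite{Lep} bounds the $L^r$ norm of the $3$-variation of a c\`adl\`ag martingale $M$ by $C\|M_T\|_r$. Let $V^n(t)$ be the cube of the $3$-variation of $Y^n$ on $[0,t]$. Then $(Y^n)^*+V^n(T)$ is bounded in probability, and
\begin{equation}\label{var}
|Y^n_t-Y^n_s|^3\le V^n(t)-V^n(s)\qquad(s\le t).
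\end{equation}

\textbf{Step 3: the profile of an interface.} Fix $i<j$. The vector $\boldsymbol\beta_n=(\beta_{1,n},\dots,\beta_{m,n})$ takes values in the simplex $\Sigma$ with vertices $\mathbf e_1,\dots,\mathbf e_m$. We claim that, for $\psi\in C(\Sigma)$,
\begin{equation}\label{profile}
\psi(\boldsymbol\beta_n)\,(\mu_{ij}*\eta_n)\to\Big(\int_0^1\psi\big((1-u)\mathbf e_i+u\mathbf e_j\big)\dd u\Big)\mu_{ij}\quad\text{vaguely.}
\end{equation}
This is the computation behind Vol'pert's chain rule. The left side, tested against $\phi\in C_c(\R^k)$, equals
\[
\int\!\!\int\phi(z+\xi/n)\,\psi(\boldsymbol\beta_n(z+\xi/n))\,\eta(\xi)\dd\xi\,\mu_{ij}(\mathrm dz).
\]
By the half-space limits, $\boldsymbol\beta_n(z+\xi/n)\to(1-u)\mathbf e_i+u\mathbf e_j$ with $u=G(\xi\cdot\mathbf n_{ij}(z))$. Here $G$ is the continuous distribution function of $\xi\cdot\mathbf n_{ij}(z)$ under $\eta$. So $u$ is uniformly distributed under $\eta$, which proves \eqref{profile}.

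Apply Proposition \ref{occ}(3) to \eqref{profile}, for a countable dense family of functions $\psi$. Along a subsequence, almost surely,
\begin{equation}\label{marginal}
\mathrm dL^{\mu_{ij},n}_t\,\delta_{\boldsymbol\beta_n(X^n_t)}(\mathrm dv)\rightharpoonup\mathrm dL^{\mu_{ij}}_t\otimes\mathrm{Unif}[\mathbf e_i,\mathbf e_j](\mathrm dv).
\end{equation}
We choose the subsequence so that, for every pair $i<j$, both \eqref{marginal} and Lemma \ref{weights} for $(\nu_{ij},\mu_{ij})$ hold.

\textbf{Step 4: the interface term.} We show that
\[
R^n=\int_0^\cdot(h^j-h^i)(s,X^n_s,Y^n_s,\pi^n_s)\dd L^{\nu_{ij},n}_s-\int_0^\cdot(h^j_*-h^i_*)(s,\hat X_s,Y^n_s)\dd L^{\nu_{ij}}_s
\]
tends to $0$ ucp. By Step 2, it suffices to prove the following for almost every $\omega$: each subsequence on which $(Y^n)^*+V^n(T)$ is bounded has a further subsequence on which $(R^n)^*\to0$.

Fix $\omega$ and such a subsequence. By Helly's theorem, we may assume that $V^n$ converges pointwise and that $Y^n$ converges at rational times. By \eqref{var}, there are a bounded Borel function $y$ and a countable set $D$ such that $Y^n_{t_n}\to y_t$ whenever $t_n\to t\notin D$. Add the jump times of $\hat X$ to $D$. Put
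\[
\mathbf h_n(t,a)=(h^l(t,X^n_t,Y^n_t,a))_{l\le m},\qquad \mathbf h(t,a)=(h^l(t,\hat X_t,y_t,a))_{l\le m}.
\]
The $\mathbf h_n$ are uniformly bounded, and $\mathbf h_n(t_n,\tilde a_n)\to\mathbf h(t,a)$ whenever $(t_n,\tilde a_n)\to(t,a)$ with $t\notin D$.

Along a further subsequence, the measures
\[
\mathfrak m_n=\mathrm dL^{\mu_{ij},n}_t\,\delta_{\boldsymbol\beta_n(X^n_t)}(\mathrm dv)\,\pi^n_t(\mathrm da)
\]
converge weakly on the compact space $[0,T]\times\Sigma\times\A$ to a measure $\mathfrak m$. Its $(t,v)$-marginal is the right side of \eqref{marginal}, so it does not charge $\{t\in D\}$. We may therefore pass to the limit in $\mathfrak m_n$-integrals of $\mathbf h_n$. By \eqref{pointwise}, density of $(a_l)$ and uniform continuity,
\[
\int\Big(v\cdot\mathbf h(t,a)-\min_{a'\in\A}v\cdot\mathbf h(t,a')\Big)\dd\mathfrak m\le0 .
\]
Thus $a$ minimises $v\cdot\mathbf h(t,\cdot)$ for $\mathfrak m$-a.e.\ $(t,v,a)$.

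For each $t$, the function
\[
F_t(u)=\min_{a\in\A}\big[(1-u)\mathbf h^i(t,a)+u\mathbf h^j(t,a)\big],\qquad u\in[0,1],
\]
is concave and Lipschitz. At an interior point of differentiability, every minimiser $a$ satisfies $(\mathbf h^j-\mathbf h^i)(t,a)=F_t'(u)$. Under $\mathfrak m$, the variable $u$ is uniform given $t$. Therefore
\[
(h^j-h^i)(t,X^n_t,Y^n_t,\pi^n_t)\dd L^{\mu_{ij},n}_t\rightharpoonup\Big(\int_0^1F'_t(u)\dd u\Big)\dd L^{\mu_{ij}}_t=(h^j_*-h^i_*)(t,\hat X_t,y_t)\dd L^{\mu_{ij}}_t .
\]
By equicontinuity, the primitives converge uniformly. By Lemma \ref{weights}(2), the first integral in $R^n$ converges uniformly to $\int_0^\cdot(h^j_*-h^i_*)(s,\hat X_s,y_s)\dd L^{\nu_{ij}}_s$. The second has the same limit by dominated convergence. This proves the claim.

\textbf{Step 5: conclusion.} The variables $(R^n)^*$ are bounded in $L^{r'}$ for $r<r'<q$, so they tend to $0$ in $L^r$. Likewise, \eqref{meas}, $\|\lambda^n\|_{L^1}\to0$ and uniform integrability give
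\[
\int_0^T\big|\beta_{j,n}(X^n_s)\nabla h^j(s,X^n_s,Y^n_s,\pi^n_s)-\beta_j(\hat X_s)\nabla h^j(s,\hat X_s,Y^n_s,\hat\alpha_s)\big|\dd s\to0
\]
and $\nabla g(X^n_T)\to\nabla g(\hat X_T)$ in $L^r$. By Doob's inequality, $Y^n-\mathcal TY^n\to0$ in $\mathcal S^r$. Since $\mathcal T$ is a contraction, $Y^n\to Y$ in $\mathcal S^r$. Passing to the limit in measure in \eqref{pointwise}, for each $a_l$, gives \eqref{min}. \qed

\appendix

\section{Proof of Proposition \ref{gam}}\label{pgam}
If $b^0=0$ there is nothing to prove, so let $k=d$. For fixed $l$, the map $Z\mapsto\Gamma^l(Z)^{\pm1}$ is continuous for uniform convergence. It therefore suffices to prove \eqref{G1} and the following property: for every $R$, the sequences $\Gamma^n(Z)^{\pm1}$ are Cauchy ucp, uniformly over $Z\in\X$ with $|Z_0|\le R$.

\subsection*{The case $H<1/2$}
Choose $\epsilon\in(0,1]$ with $\vartheta:=1-(1+\epsilon)H>1/2$. Take either $\psi=b^0_n$ and $c=1$, or $\psi=b^0_n-b^0_l$ with $n\ge l$ and $c=l^{-\epsilon}$. Since the derivatives of $\rho$ are integrable,
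\[
\|\psi(t,\cdot)*\nabla^i\rho_\ell\|_\infty\le Cc\,\ell^{-i-\epsilon}\qquad(i=1,2,\ \ell\le T^H).
\]
Apply \eqref{freeze} with $v=s$ to the entries of $\nabla\psi(t,\cdot)$. As $(2+\epsilon)H<1$,
\[
|\E_s\nabla\psi(t,Z_t)|\le Cc\Big((t-s)^{-(1+\epsilon)H}+\int_s^t(t-u)^{-(2+\epsilon)H}\dd u\Big)\le Cc\,(t-s)^{\vartheta-1}.
\]
So $I_{s,t}=\int_s^t\nabla\psi(u,Z_u)\dd u$ satisfies $|\E_sI_{s,t}|\le Cc(t-s)^\vartheta$.

We now follow the dyadic argument of \cite{Le1}. Let $S_i=\sum\E_uI_{u,v}$, where $[u,v]$ runs over the $2^i$ dyadic subintervals of $[s,t]$. Then $S_i\to I_{s,t}$ in $L^2$, because $I_{s,t}-S_i$ is a sum of $2^i$ martingale differences of size $O(2^{-i})$. If $\bar u$ denotes the midpoint of $[u,v]$, then
\[
S_{i+1}-S_i=\sum(\E_{\bar u}-\E_u)I_{\bar u,v}.
\]
This is a sum of $2^i$ martingale differences bounded by $Cc(2^{-i}(t-s))^\vartheta$. The Azuma--Hoeffding inequality and summation over $i$ give
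\[
(\E_s|I_{s,t}|^r)^{1/r}\le Cc\sqrt r\,(t-s)^\vartheta\qquad(r\ge1).
\]

Fix $\theta\in(1/2,\vartheta)$ and put $I^n=\int_0^\cdot\nabla b^0_n(u,Z_u)\dd u$. By the Garsia--Rodemich--Rumsey inequality, the $\theta$-H\"older seminorm $|I^n|_{\theta;[s,T]}$ has Gaussian tails given $\F_s$, uniformly in $n$, $s$ and $Z$. Also $\||I^n-I^l|_{\theta;[0,T]}\|_r\le C_rl^{-\epsilon}$ for $n\ge l$.

We use two facts on the linear Young equation $\mathrm d\Gamma=(\mathrm dI)\Gamma$; see \cite[Chapter 10]{FV}. The solution and its inverse are Lipschitz functions of $I$ on bounded subsets of $C^\theta$, and
\[
|(\Gamma_{s,u})^{\pm1}-\Id|\le C\exp\big(C|I|_{\theta;[s,u]}^{1/\theta}\big)(u-s)^\theta .
\]
Since $1/\theta<2$, both \eqref{G1} and the uniform Cauchy property follow.

\subsection*{The Brownian case}
After a linear change of variables, $W$ is a standard Brownian motion. The Girsanov densities that remove the drift of $Z\in\X$, and their inverses, have uniformly bounded conditional moments of all orders. We may thus assume that $Z=z+W$.

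Following Zvonkin \cite{Zv}, in the form used in \cite{FGP}, let $u_n$ be the bounded solution of
\[
\partial_tu_n+\tfrac12\Delta u_n+(\nabla u_n)b^0_n-\zeta u_n=-b^0_n,\qquad u_n(T)=0 .
\]
It is smooth in space. Duhamel's formula gives $\|\nabla u_n\|_\infty\le C\zeta^{-1/2}(1+\|\nabla u_n\|_\infty)$. We fix $\zeta$ so large that the Duhamel map is a contraction and $\|\nabla u_n\|_\infty\le1/2$ for all $n$.

Fix $r_0>d+2$. The local $W^{1,2}_{r_0}$ estimate for the heat equation and the parabolic Sobolev embedding \cite[Chapters II and IV]{LSU} show that
\[
\sup_{n,y}\|\nabla^2u_n\|_{L^{r_0}([0,T]\times B(y,1))}<\infty,
\]
and that the $\nabla u_n$ are uniformly H\"older continuous. Every locally uniform cluster point of $(u_n,\nabla u_n)$ solves the Duhamel equation for $b^0$, whose solution is unique. So $(u_n,\nabla u_n)$ converges locally uniformly. By the local estimate again, $\nabla^2u_n$ converges in $L^{r_0}_{\rm loc}$.

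Put $U^n_t=\Id+\nabla u_n(t,Z_t)$ and $G^n=U^n\Gamma^n$. Differentiate the equation for $u_n$ in space and apply It\^o's formula. The terms containing $\nabla b^0_n$ cancel, and $\mathrm dG^n=(\mathrm dN^n)G^n$, where
\[
\mathrm dN^n=\Big[\zeta\nabla u_n\dd t+\sum_i\partial_i\nabla u_n\,\big(\mathrm dW^i-(b^0_n)_i\dd t\big)\Big](U^n)^{-1}.
\]
The coefficients of $N^n$ are bounded by $C(1+|\nabla^2u_n|(t,Z_t))$. H\"older's inequality with the Gaussian density gives
\[
\E_s\int_s^t|\nabla^2u_n|^2(v,Z_v)\dd v\le C(t-s)^{1-(d+2)/r_0}.
\]
It also shows that these coefficients are Cauchy in $L^2(\mathrm dt\otimes\PP)$, uniformly for $|z|\le R$. By Theorem \ref{JN}, the time integrals of their squares have all conditional exponential moments.

Put $G^n_{s,v}=G^n_v(G^n_s)^{-1}$. It\^o's formula for $\log(1+|\cdot|^2)$, with the Hilbert--Schmidt norm, now bounds all conditional moments of $\sup_{v\ge s}|(G^n_{s,v})^{\pm1}|$. The Burkholder--Davis--Gundy inequality then gives \eqref{G1} with $G^n$ in place of $\Gamma^n$. Moreover,
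\[
\mathrm d\big((G^l)^{-1}G^n\big)=(G^l)^{-1}\big(\mathrm d(N^n-N^l)-\mathrm d\langle N^l,N^n-N^l\rangle\big)G^n,
\]
which gives the uniform Cauchy property of $(G^n)^{\pm1}$. Both conclusions pass to $\Gamma^n=(U^n)^{-1}G^n$, because $\nabla u_n$ is bounded by $1/2$, uniformly H\"older continuous and locally uniformly convergent. \qed

\section{The John--Nirenberg inequality}
We use the following known result; see \cite[Exercise A.3.2]{SV} and \cite{Le2}.

\begin{thm}\label{JN}
Let $A$ be a continuous adapted process with $A_0=0$ and $\E_s|A_t-A_s|\le c(t-s)^\theta$ for all $s\le t\le T$, where $\theta>0$. There is a universal constant $C_0$ such that, for all integers $N\ge1$,
\[
\E_s\sup_{s\le u\le t}|A_u-A_s|^N\le N!\,\big(C_0c(t-s)^\theta\big)^N .
\]
\end{thm}

Splitting $[s,T]$ into short intervals gives $\E_s\exp(\zeta\sup_{u\ge s}|A_u-A_s|)\le C(\zeta,c,\theta,T)$ for every $\zeta>0$. By Kolmogorov's criterion, the processes satisfying the hypothesis with fixed $c$ and $\theta$ form a tight family in $C[0,T]$.

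\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AGRT} L. Anzeletti, L. Galeati, A. Richard and E. Tanr\'e, On the density of singular SDEs with fractional noise and applications to McKean--Vlasov equations, arXiv:2506.11900.
\bibitem{BDM} K. Bahlali, B. Djehiche and B. Mezerdi, On the stochastic maximum principle in optimal control of degenerate diffusions with Lipschitz coefficients, \emph{Appl. Math. Optim.} 56 (2007).
\bibitem{BBT} G. Barles, A. Briani and E. Tr\'elat, Value function for regional control problems via dynamic programming and Pontryagin maximum principle, arXiv:1605.04079.
\bibitem{BJ} K. Bogdan and T. Jakubowski, Estimates of heat kernel of fractional Laplacian perturbed by gradient operators, \emph{Comm. Math. Phys.} 271 (2007).
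\bibitem{BLKM} A.-M. Bogso, R. Likibi Pellat, W. Kuissi Kamdem and O. Menoukeu Pamen, Stochastic optimal control for systems with drifts of bounded variation: a maximum principle approach, arXiv:2505.09309.
\bibitem{BLM} O. Butkovsky, K. L\^e and L. Mytnik, Stochastic equations with singular drift driven by fractional Brownian motion, \emph{Probab. Math. Phys.} 6 (2025), 857--912.
\bibitem{Cl} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{DW} K. Du and Q. Wei, Optimal control of SDEs with merely measurable drift: an HJB approach, preprint.
\bibitem{Ei} N. Eisenbaum, Integration with respect to local time, \emph{Potential Anal.} 13 (2000).
\bibitem{Ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974).
\bibitem{FGP} F. Flandoli, M. Gubinelli and E. Priola, Well-posedness of the transport equation by stochastic perturbation, \emph{Invent. Math.} 180 (2010).
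\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).
\bibitem{FV} P. Friz and N. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{Ha} M. Hafayed, Filippov approach in stochastic maximum principle without differentiability assumptions, \emph{Electron. J. Differential Equations} 2010, No. 97.
\bibitem{HHS} Y. Han, Y. Hu and J. Song, Maximum principle for general controlled systems driven by fractional Brownian motions, \emph{Appl. Math. Optim.} 67 (2013).
\bibitem{KBMS} E. F. Kameh, A.-M. Bogso, O. Menoukeu Pamen and F. C. Shu, Stochastic optimal control for jump diffusion models with singular drifts, arXiv:2605.06176.
\bibitem{Ku} H. J. Kushner, Necessary conditions for continuous parameter stochastic optimization problems, \emph{SIAM J. Control} 10 (1972).
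\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{Le1} K. L\^e, A stochastic sewing lemma and applications, \emph{Electron. J. Probab.} 25 (2020).
\bibitem{Le2} K. L\^e, Quantitative John--Nirenberg inequality for stochastic processes of bounded mean oscillation, arXiv:2210.15736.
\bibitem{Lep} D. L\'epingle, La variation d'ordre $p$ des semi-martingales, \emph{Z. Wahrsch. Verw. Gebiete} 36 (1976).
\bibitem{MT} O. Menoukeu-Pamen and L. Tangpi, Maximum principle for stochastic control of SDEs with measurable drifts, \emph{J. Optim. Theory Appl.} 197 (2023), 1195--1228.
\bibitem{Me} B. Mezerdi, Necessary conditions for optimality for a diffusion with a non-smooth drift, \emph{Stochastics} 24 (1988).
\bibitem{Pe} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990).
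\bibitem{SM} E. S\"onmez and Y. Mishura, Strong uniqueness for fractional stochastic differential equations with sign drift, arXiv:2610.30889.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974).
\end{thebibliography}

\end{document}
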